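# Optimal PAC-Bayes Bounds for Fixed-Width ReLU Networks under Unbounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes training minimizes the training loss plus a multiple of a KL divergence. For the unbounded cross-entropy, Zhang et al. (2024) support this procedure with a bound that measures the scale of the loss under the prior alone. We determine how much of this is possible for networks of depth $D\ge2$ with bounded inputs and Gaussian priors and posteriors. Our bound evaluates one of the $D$ layer norms at the prior and the others at the posterior. For fixed width and prior scale, $m$ samples, training loss $\hat L$ and a KL budget $\kappa\ge\log m$, it gives a generalization gap of order $\sqrt{\hat L\psi}+\psi$ in every input dimension, where

$$\psi=\kappa^{(D+1)/2}\sqrt{\log m}\,/\,m .$$

Standard arguments give the exponent $D/2+1$. For binary ReLU classifiers we prove a matching lower bound, including the logarithm. It holds when $m^\alpha\le\kappa\le m^{1-\alpha}$, the training-loss budget lies in $[1/m,1]$, and the input dimension exceeds $m$. We also locate, up to logarithms, the KL weight at which training can start to fail. In particular, on some high-dimensional problems, minimizing the objective of Zhang et al. for a two-layer network sends the certificate to zero and the posterior's population loss to infinity. Their bound is therefore false as stated.

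## 1 Introduction

PAC-Bayes training fits a distribution over network weights by minimizing an upper bound on its population loss (Dziugaite & Roy, 2017; Pérez-Ortiz et al., 2021). The classical bounds require a bounded loss, so the cross-entropy is usually clipped. Without clipping, a bound must account for how large the loss can be. For a network of depth $D$, this is governed by a product of $D$ layer norms. Each norm can grow like the square root of the KL divergence.

Zhang, Ghosh, Liu and Wang (2024) proposed to avoid this growth by using an exponential moment of the loss under the prior. That moment can be estimated before training, and the resulting objective is linear in the KL divergence. Their proposal raises a question: how much of the scale of a network's loss can be measured at the prior?

We show that, at fixed width and in the worst case, the answer is one layer out of $D$. The contributions are:

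1. **An upper bound.** Theorem 4.1 replaces one posterior layer norm by its value at the prior. It is explicit in the width and independent of the input dimension. For Gaussian posteriors at fixed width, it lowers the exponent of the KL divergence from $D/2+1$ to $(D+1)/2$.
2. **A matching lower bound.** For binary ReLU classifiers of fixed width, Theorem 4.4 shows that both terms of the bound are optimal up to constants. It applies in high input dimension, for KL budgets in $[m^\alpha,m^{1-\alpha}]$ and training-loss budgets in $[1/m,1]$.
3. **A threshold for training.** For the same networks with Gaussian posteriors, the objective $\hat L+\mathrm{KL}/(\gamma m)$ changes behavior at $\gamma=m^{-(D-1)/(D+1)}$, up to logarithms (Theorem 4.5). Above this value, there are high-dimensional problems on which every near-minimizer has diverging population loss. For $D=2$, this refutes the main bound of Zhang et al. at the minimizer of their own objective (Corollary 4.6).

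## 2 Preliminaries

Let $\mathcal S=(z_1,\dots,z_m)$ be i.i.d. from $\mathcal D$, where $z=(x,y)$ and $x\in\mathbb R^d$ satisfies $\|x\|\le1$. Norms are Euclidean for vectors and parameter lists, and operator norms for matrices. We write $\mathbb E_{\mathcal D}$ and $\mathbb E_{\mathcal S}$ for population and sample averages. Put $L(\theta)=\mathbb E_{\mathcal D}\ell(\theta;z)$ and $\hat L(\theta)=\mathbb E_{\mathcal S}\ell(\theta;z)$. Their averages over $\theta\sim Q$ are $L(Q)$ and $\hat L(Q)$.

**Networks:** For $D\ge2$ and $\theta=(W_1,\dots,W_D)$, define

$$h_1=W_1x,\qquad h_{l+1}=W_{l+1}\sigma(h_l),\qquad f_\theta(x)=h_D .$$

The hidden layers have width $n$, and there are at most $n$ outputs. The map $\sigma:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz with $\|\sigma(0)\|\le1$. For each $y$, the loss is a nonnegative 1-Lipschitz function of $f_\theta(x)$ whose value at $0$ is at most 1. This includes multiclass cross-entropy after rescaling.

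The *binary ReLU case* has $n\ge2$, coordinatewise ReLU activations, one output, labels $y=\pm1$, and

$$\ell(\theta;z)=\phi(yf_\theta(x)),\qquad \phi(v)=\log(1+e^{-v}).$$

**Priors:** We use $P_\lambda=\mathcal N(\mu_0,\lambda I)$. The initialization $\mu_0$ is fixed, and each of its layers has norm at most $B$, where $B\ge1$.

**The prior-moment objective:** For $0<\gamma_1<\gamma_2<\infty$, Zhang et al. define

$$K_{\min}(\lambda)=\sup_{\gamma\in[\gamma_1,\gamma_2]}\gamma^{-2}\log\mathbb E_{\theta\sim P_\lambda}M_\theta(\gamma),\qquad M_\theta(\gamma)=\mathbb E_{\mathcal D}\,e^{\gamma(L(\theta)-\ell(\theta;z))},$$

$$L_{PAC}(Q,\gamma,\lambda)=\hat L(Q)+\frac{\mathrm{KL}(Q\|P_\lambda)+\log(1/\delta)}{\gamma m}+\gamma K_{\min}(\lambda).$$

Their Theorem 4.9 asserts, for fixed $\lambda$ and $\gamma\in[\gamma_1,\gamma_2]$, that $L(Q)\le L_{PAC}$ for all $Q$ with probability at least $1-\delta$. Their Corollary 4.16 asserts this, with a small correction, at the joint minimizer over $\gamma$, $\lambda$ and diagonal Gaussian $Q$.

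## 3 Related Work

PAC-Bayes bounds for unbounded losses can use an exponential moment of the entire sample (Alquier et al., 2016; Gat et al., 2022) or a hypothesis-dependent range (Haddouche et al., 2021; Lemire Paquin et al., 2026). Others use moments under the posterior (Kuzborskij & Szepesvári, 2019; Casado et al., 2024). Outside PAC-Bayes, there are norm-based bounds (Bartlett et al., 2017; Golowich et al., 2018) and optimistic rates for smooth losses (Srebro et al., 2010).

Table 1 compares the worst-case orders that these approaches give. Its first three rows come from substituting layer norms of order $\sqrt\kappa$ into the standard arguments.

| Approach | Bound at negligible training loss | Vanishes for |
|---|---|---|
| Norm-based Rademacher complexity | $\kappa^{D/2}/\sqrt m$ | $\kappa\ll m^{1/D}$ |
| Optimistic rates | $\kappa^{D}/m$ | $\kappa\ll m^{1/D}$ |
| PAC-Bayes with posterior moments | $\kappa^{D/2+1}/m$ | $\kappa\ll m^{2/(D+2)}$ |
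| Theorems 4.1 and 4.4 | $\kappa^{(D+1)/2}/m$ | $\kappa\ll m^{2/(D+1)}$ |

*Table 1: Fixed width, logarithms omitted. At depth two, the admissible KL divergence increases from $m^{1/2}$ to $m^{2/3}$.*

Our proofs use several earlier ideas. Splitting a loss into a truncated part and a tail is Alquier's truncation method; see Rodríguez-Gálvez et al. (2024). Cortes et al. (2021) apply relative margin bounds to the levels of an unbounded loss. We also use offset symmetrization (Liang et al., 2015), layerwise covering (Bartlett et al., 2017) and Maurer's (2016) chain rule. The improvement comes from controlling small losses by prior mass and large losses by margins.

Placing errors on undersampled coordinates follows margin lower bounds such as those of Grønlund et al. (2020). Vladimirova et al. (2019) showed that Gaussian priors give heavier output tails at greater depth. Zhu et al. (2026) study how the KL weight affects overfitting in noisy binary classification. Their criterion is the classification error, which cannot diverge.

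## 4 Main Results

### 4.1 Motivation

The PAC-Bayes argument for $L_{PAC}$ requires $\mathbb E_{P_\lambda}[M_\theta^m]\le e^{m\gamma^2K_{\min}}$. The definition of $K_{\min}$ gives only $(\mathbb E_{P_\lambda}M_\theta)^m\le e^{m\gamma^2K_{\min}}$. The proof of Zhang et al. passes from the second statement to the first, but Jensen's inequality runs in the opposite direction.

The following heuristic suggests the correct rate. A Gaussian posterior with divergence $\kappa$ can have losses as large as $\kappa^{D/2}$. It can also hide a set of probability $\kappa/m$ from the sample. These two extremes cannot occur together. Hiding losses of size $v$ requires a margin of order $v$, which limits the hidden probability to about $\kappa^D/(v^2m)$. The resulting gap is

$$\max_v\ \frac vm\min\{\kappa,\ \kappa^D/v^2\}=\frac{\kappa^{(D+1)/2}}m .$$

### 4.2 A bound that evaluates one layer at the prior

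For $\delta\in(0,1)$, define

$$t_0=\log\frac{8m}\delta,\qquad b(t)=B+\sqrt{\lambda(n+t)},\qquad \Psi(t)=\frac{t\,b(t_0)\,b(t)^{D-1}}m .$$

The quantity $b(t)$ is the scale that a layer can reach at divergence $t$.

**Theorem 4.1 (PAC-Bayes bound with a preset prior).** *In the setting of Section 2, there is a constant $C$ depending only on $D$ with the following property. With probability at least $1-\delta$, every Gaussian posterior $Q$ with finite divergence satisfies*

$$L(Q)\le\hat L(Q)+C\Big(\sqrt{\hat L(Q)\Psi(t)}+\Psi(t)\Big),\qquad t=t_0+\mathrm{KL}(Q\|P_\lambda).\tag{1}$$

*On the same event, (1) holds for every $Q\ll P_\lambda$ with $t=t_0+\|(\log\frac{dQ}{dP_\lambda})_+\|_{L^{(D+1)/2}(Q)}$, whenever this is finite.*

See Appendix A.2 for the proof.

**Corollary 4.2 (Trainable prior variance).** *Let $p$ be the number of parameters and $0<\lambda_-\le\lambda_+$. The Gaussian statement holds simultaneously for all $\lambda\in[\lambda_-,\lambda_+]$ after adding $\log(2+p\log(\lambda_+/\lambda_-))$ to $t_0$ and increasing $C$.*

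*Proof.* Take a union bound over the grid $\lambda_-e^{j/p}$, $0\le j\le\lceil p\log(\lambda_+/\lambda_-)\rceil$. Rounding $\lambda$ up to this grid adds at most $1/2$ to the divergence and multiplies $b$ by at most $\sqrt e$. ∎

**Remark 4.3 (Fixed width).** Fix $D,n,B,\lambda$ and take $\delta=1/m$. For posteriors with divergence at most $\kappa$, where $\kappa\ge\log m$, the term $\Psi(t)$ in (1) is at most a constant times

$$\psi(\kappa)=\frac{\kappa^{(D+1)/2}\sqrt{\log m}}m .$$

### 4.3 A matching lower bound

The rest of Section 4 concerns the binary ReLU case. We fix $D,n,B,\lambda_-,\lambda_+$ and let $m\to\infty$. Constants may depend on these fixed quantities, and are uniform in $d$, $\mu_0$ and $\lambda\in[\lambda_-,\lambda_+]$.

**Theorem 4.4 (Both terms are necessary).** *Fix $\alpha\in(0,1/2)$. There is $c>0$ such that the following holds. Let $d>m$, $m^\alpha\le\kappa\le m^{1-\alpha}$ and $1/m\le r\le1$. For some distribution $\mathcal D$, with probability tending to one, there is a diagonal Gaussian $Q$ with*

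$$\mathrm{KL}(Q\|P_\lambda)\le\kappa,\qquad \hat L(Q)\le r,\qquad L(Q)-\hat L(Q)\ge c\Big(\sqrt{r\psi(\kappa)}+\psi(\kappa)\Big).$$

See Appendix A.4 for the proof. In this range, Remark 4.3 and Theorem 4.4 determine the worst-case gap of Gaussian posteriors up to a constant factor.

### 4.4 Consequences for PAC-Bayes training

A posterior with a large gap need not be one that training selects. We therefore examine the objective

$$F_\gamma(Q,\lambda)=\hat L(Q)+\frac{\mathrm{KL}(Q\|P_\lambda)}{\gamma m}.$$

Its infimum is bounded by a constant, as the choice $Q=P_\lambda$ shows.

**Theorem 4.5 (Critical KL weight).** *Let $\gamma=\gamma_m>0$ be a bounded sequence, and put $\Gamma=(\gamma m)^{(D+1)/2}/(m\log m)$.*

*(a) Suppose that $\Gamma(\log m)^{3/2}\to0$ and that $d$ is at most polynomial in $m$. Fix $C_0>0$. With probability at least $1-1/m$, every Gaussian $Q$ and every $\lambda\in[\lambda_-,\lambda_+]$ with $F_\gamma(Q,\lambda)\le C_0$ satisfy $L(Q)\le\hat L(Q)+o(1)$. The error term is uniform in $\mathcal D$.*

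*(b) Suppose that $\Gamma\to\infty$ and $d>m^{D+2}$. There are $c>0$ and distributions $\mathcal D_m$, chosen independently of $\mu_0$, such that with probability tending to one, for every $\lambda\in[\lambda_-,\lambda_+]$:*

- *some diagonal Gaussian $Q$ has $F_\gamma(Q,\lambda)\le\Gamma^{-c}$;*
- *every posterior $Q$, Gaussian or not, with $F_\gamma(Q,\lambda)\le1/8$ has $L(Q)\ge c\sqrt\Gamma$.*

In case (b), no bounded additive term can turn $F_\gamma$ into a valid bound. The additive term in $L_{PAC}$ can even vanish on this example.

**Corollary 4.6 (Failure of the prior-moment certificate).** *Let $D=2$ and $d=m^4+1$. Fix $0<\gamma_1<\gamma_2<\infty$ and $\delta\in(0,1)$. There are distributions for which $K_{\min}(\lambda)\to0$ uniformly on $[\lambda_-,\lambda_+]$, and for which the following holds with probability tending to one.*

*The infimum of $L_{PAC}$ over diagonal Gaussian $Q$, $\gamma\in[\gamma_1,\gamma_2]$ and $\lambda\in[\lambda_-,\lambda_+]$ is $o(1)$. Every such triple with $L_{PAC}\le1/8$ satisfies*

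$$L(Q)\ge c\,m^{1/4}/\sqrt{\log m}.$$

The proofs are in Appendices A.5 and A.6.

**Remark 4.7 (Scope of the counterexample).** Corollary 4.6 contradicts Theorem 4.9 of Zhang et al., including at their default ranges $\gamma\in[0.5,10]$ and $\lambda\in[e^{-12},e^2]$. It also contradicts their Corollary 4.16, whose correction term is $O(\log m/m)$ here. The posterior we construct has variances at most $\lambda$ and mean of norm $O(\sqrt m)$, so it meets their parameter constraints with fixed constants.

## 5 Conclusion and Discussion

For fixed-width ReLU networks with Gaussian priors and posteriors, the optimal exponent of the KL divergence under the unclipped cross-entropy is $(D+1)/2$. The proposal to measure the loss scale at the prior thus succeeds for one layer and cannot be extended further in the worst case.

Our negative results concern the posterior-averaged loss. They do not dispute the test accuracies of Zhang et al., which use the posterior mean and an optional second training stage. Our constants are not intended for numerical certification. The optimal dependence on width and the logarithmic gap in Theorem 4.5 remain open.

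# Appendix

## A Proofs

### A.1 Two lemmas for the upper bound

In A.1 and A.2, $C$ depends only on $D$ and may change between lines. Bold $\mathbf g$ denotes a standard Gaussian vector or matrix, and $G(Y)=\mathbb E\sup_{v\in Y}\langle\mathbf g,v\rangle$. Besides standard concentration and contraction inequalities, we use three results. The first two are in Ledoux & Talagrand (1991).

- **Gaussian isoperimetry.** If $P_\lambda(E)\ge1/2$, then the $R$-neighborhood of $E$ has mass at least $1-e^{-R^2/(2\lambda)}$.
- **Dual Sudakov inequality.** For a seminorm $\|\cdot\|_*$, a Euclidean ball of radius $R$ has a $\rho$-cover with centers in the ball and log-cardinality at most $C(R\,\mathbb E\|\mathbf g\|_*/\rho)^2$.
- **Chain rule** (Maurer, 2016). Let $\mathcal F$ consist of $a$-Lipschitz maps on $Y$. Suppose $\mathbb E\sup_{f\in\mathcal F}\langle\mathbf g,f(v)-f(v')\rangle\le a'\|v-v'\|$ for all $v,v'\in Y$. Then, for any $v_0\in Y$,
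$$G(\mathcal F(Y))\le CaG(Y)+Ca'\operatorname{diam}(Y)+G(\mathcal F(v_0)).$$
The result is stated for finite sets and extends to the compact families below by approximation.

Call a class $\mathcal G$ of functions *$A$-controlled* if the following two conditions hold for every $z_1,\dots,z_m$.

1. For every $v>0$, the vectors $(g(z_i))_{i\le m}$ have a sup-norm cover of radius $v/4$ and size at most $e^{A^2/v^2}$.
2. For every $J\subseteq[m]$ and independent uniform signs $\xi_i$, we have $\mathbb E\sup_g\sum_{i\in J}\xi_ig(z_i)\le A\sqrt{|J|}$.

**Lemma A.1 (Networks on a ball).** *Let $\bar b\ge2$. Define $\bar\ell$ by replacing $h_1$ with its projection onto the centered ball of radius $\bar b/2$. Let $\Theta$ be a parameter ball of radius $R$ on which $\|W_l\|\le\bar b/2$ for all $l\ge2$. Then $\{\bar\ell(\theta;\cdot):\theta\in\Theta\}$ takes values in $[0,\bar b^D]$ and is $A$-controlled with*

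$$A=CR\,\bar b^{D-1}\sqrt{n+\log m}.$$

*Proof.* Enlarge $\Theta$ to the product of its projections onto the layers. These are Frobenius balls of radius $R$. Induction gives $\|h_l\|\le\bar b^l/2$ and $\|\sigma(h_l)\|\le\bar b^l$, which proves the range bound.

For vectors $a_i$ of norm at most one, consider the seminorm $\|W\|_*=\max_i\|Wa_i\|$. It satisfies $\mathbb E\|\mathbf g\|_*\le\sqrt n+\sqrt{2\log m}$. Cover the first layer at radius $\rho$, using $a_i=x_i$. For each choice of centers in the first $l$ layers, with preactivations $h_l'$, cover the next layer using $a_i=\sigma(h'_l(x_i))/\bar b^l$.

The approximation errors satisfy $e_1\le\rho$ and $e_{l+1}\le\bar be_l+\rho\bar b^l$. Hence $e_D\le D\rho\bar b^{D-1}$. The total log-cardinality is at most $CR^2(n+\log m)/\rho^2$. Taking $\rho=v/(4D\bar b^{D-1})$ proves condition 1.

For condition 2, let $Y_l$ be the set of possible lists $(h_l(x_i))_{i\in J}$. For arbitrary vectors $a_i$, with $W$ ranging over one layer's ball,

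$$\mathbb E\sup_W\sum_i\langle\mathbf g_i,Wa_i\rangle=R\,\mathbb E\Big\|\sum_i\mathbf g_ia_i^\top\Big\|_F\le R\Big(n\sum_i\|a_i\|^2\Big)^{1/2}.\tag{2}$$

Gaussian contraction and (2) give $G(Y_1)\le R\sqrt{n|J|}$. By (2), the chain rule applies to the next layer with $a=\bar b$ and $a'=R\sqrt n$, and its last term is at most $R\bar b^l\sqrt{n|J|}$. Since $\operatorname{diam}(Y_l)\le\bar b^l\sqrt{|J|}$,

$$G(Y_{l+1})\le C\bar b\,G(Y_l)+CR\,\bar b^l\sqrt{n|J|}.$$

Thus $G(Y_D)\le CR\bar b^{D-1}\sqrt{n|J|}$. Applying the loss is another contraction, and Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. ∎

**Lemma A.2 (Large loss values).** *Let $\mathcal G$ be $A$-controlled with values in $[0,M]$. Fix $T,\varepsilon,s>0$. With probability at least $1-e^{-s}$, all $g\in\mathcal G$ satisfy*

$$(\mathbb E_{\mathcal D}-\mathbb E_{\mathcal S})(g-T)_+\le4\varepsilon(\mathbb E_{\mathcal D}+\mathbb E_{\mathcal S})g+\frac{6A^2/T+4Ms}{\varepsilon m}.$$

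*Proof.* We may assume $T<M$. Let $v$ range over the numbers $2^jT<M$ with $j\ge0$. Define

$$u_v(g)=\min\{(g-v)_+,v\},\qquad w_v(g)=v\,\mathbf 1\{g>v/2\}.$$

Then $\sum_vu_v(g)=(g-T)_+$ and $\sum_vw_v(g)\le4g$. It therefore suffices to bound $\sum_vZ_v$, where

$$Z_v=\sup_g\big\{(\mathbb E_{\mathcal D}-\mathbb E_{\mathcal S})u_v(g)-\varepsilon(\mathbb E_{\mathcal D}+\mathbb E_{\mathcal S})w_v(g)\big\}.$$

Use Jensen's inequality to replace $\mathbb E_{\mathcal D}$ by the average over an independent sample. Swap corresponding points of the two samples at random, and separate the two sums by Cauchy–Schwarz. This gives

$$\mathbb E\,e^{\varepsilon mZ_v/(2v)}\le\mathbb E\exp\Big(\frac\varepsilon v\sup_g\sum_i\big[\xi_iu_v(g(z_i))-\varepsilon w_v(g(z_i))\big]\Big).\tag{3}$$

Condition on the sample and take the cover from condition 1. For a center $c$, put $J=\{i:c_i>3v/4\}$. If $g$ is within $v/4$ of $c$, then $u_v(g(z_i))=0$ outside $J$ and $w_v(g(z_i))=v$ inside $J$. For such $g$, the sum in (3) is at most $U_J-\varepsilon v|J|$, where

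$$U_J=\sup_{g\in\mathcal G}\sum_{i\in J}\xi_iu_v(g(z_i)).$$

Contraction and condition 2 give $\mathbb EU_J\le A\sqrt{|J|}$. Changing one sign changes $U_J$ by at most $2v$. The bounded-differences inequality yields

$$\mathbb E\,e^{(\varepsilon/v)(U_J-\varepsilon v|J|)}\le\exp\Big(\frac{\varepsilon A\sqrt{|J|}}v-\frac{\varepsilon^2|J|}2\Big)\le e^{A^2/(2v^2)}.$$

Summing over the centers bounds (3) by $e^{3A^2/(2v^2)}$.

Finally, let $\Sigma=\sum_vv\le2M$. Hölder's inequality with weights $v/\Sigma$ gives

$$\mathbb E\exp\Big(\frac{\varepsilon m}{2\Sigma}\sum_vZ_v\Big)\le\exp\Big(\frac{3A^2}{2\Sigma}\sum_v\frac1v\Big)\le\exp\Big(\frac{3A^2}{\Sigma T}\Big).$$

Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 4.1

Write $P=P_\lambda$ and $q=(D+1)/2$. For $u\ge1$,

$$b(ut)\le\sqrt u\,b(t),\qquad\Psi(ut)\le u^q\Psi(t).\tag{4}$$

We first fix a level $t\ge t_0$ and prove the following claim. With probability at least $1-5me^{-\sqrt{tt_0}}$, all $\theta$ outside a set of prior mass at most $3e^{-t}$ satisfy

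$$L(\theta)\le\hat L(\theta)+C\Big(\sqrt{\hat L(\theta)\Psi(t)}+\Psi(t)\Big).\tag{5}$$

Set

$$\bar b=20Db(t),\qquad T=b(t_0)b(t)^{D-1},\qquad R=\sqrt{2\lambda t},\qquad s=\sqrt{tt_0}.$$

Then $\Psi(t)=tT/m$. With $\bar\ell$ as in Lemma A.1, put $V(\theta)=(\mathbb E_{\mathcal D}+\mathbb E_{\mathcal S})\bar\ell(\theta;z)$.

**Step 1: The projection has little effect.** We have

$$|\ell-\bar\ell|\le(\|W_1x\|-\bar b/2)_+\prod_{l\ge2}\|W_l\|.$$

The factors are independent under $P$. For $l\ge2$, we have $\mathbb E_P\|W_l\|\le B+2\sqrt{\lambda n}\le2b(t_0)$. Since $\bar b/2\ge B+\sqrt\lambda(\sqrt n+2\sqrt t)$, Gaussian concentration bounds the mean of the first factor by $\sqrt\lambda e^{-2t}$. By Markov's inequality, for every sample and outside prior mass $e^{-t}$,

$$(\mathbb E_{\mathcal D}+\mathbb E_{\mathcal S})|\ell-\bar\ell|\le(2b(t_0))^De^{-t}\le C\Psi(t).\tag{6}$$

**Step 2: Small losses.** For fixed $\theta$, the multiplicative Chernoff bound shows that

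$$(\mathbb E_{\mathcal D}-\mathbb E_{\mathcal S})\min\{\bar\ell,T\}\le2\sqrt{V(\theta)\Psi(t)}\tag{7}$$

fails with probability at most $e^{-2t}$. By Fubini and Markov, with probability at least $1-e^{-t}$, it holds outside prior mass $e^{-t}$.

**Step 3: Large losses.** Call a parameter *regular* if $\|W_l\|\le8Db(t)$ for all $l\ge2$. By Markov's inequality, regular parameters have prior mass at least $3/4$. Since $R\le2b(t)$, Lemma A.1 applies to the ball of radius $R$ around each of them. Its constants satisfy $A^2\le CtT^2$ and, by (4), $\bar b^Ds\le CtT$.

Apply Lemma A.2 with $\varepsilon=1/i$ for $i=1,\dots,m$. For a fixed regular center, except with probability $me^{-s}$, every $\theta$ in its ball satisfies

$$(\mathbb E_{\mathcal D}-\mathbb E_{\mathcal S})(\bar\ell-T)_+\le\min_{i\le m}\Big\{\frac{4V}i+Ci\Psi(t)\Big\}\le C\Big(\sqrt{V\Psi(t)}+\Psi(t)\Big).\tag{8}$$

For the last inequality, take $i=\min\{m,1+\lfloor\sqrt{V/\Psi(t)}\rfloor\}$ and use $V/m\le2\bar b^D/m\le C\Psi(t)$.

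By Fubini and Markov, with probability at least $1-4me^{-s}$, the regular centers for which this fails have mass at most $1/4$. The other regular centers then have mass at least $1/2$. Gaussian isoperimetry shows that (8) holds outside prior mass $e^{-t}$.

Combining (6)–(8) gives

$$L(\theta)-\hat L(\theta)\le C\Big(\sqrt{(L(\theta)+\hat L(\theta))\Psi(t)}+\Psi(t)\Big).$$

Solving this quadratic inequality proves (5).

**Step 4: Averaging over a posterior.** Use the levels $t=j^2t_0$ for $j\ge1$. Their total failure probability is at most $5m\sum_je^{-jt_0}\le\delta$. On the complementary event, let $\tau(\theta)$ be the least level at which (5) holds. Every $u\ge t_0$ has a level in $[u/4,u]$, so

$$P(\tau>u)\le3e^{-u/4}.$$

For $Q\ll P$, put $\iota=\log(dQ/dP)$. Then

$$Q(\tau>u)\le Q(\iota>u/8)+e^{u/8}P(\tau>u)\le Q(8\iota>u)+3e^{-u/8}.$$

Let $t=t_0+\|\iota_+\|_{L^q(Q)}$. Integrating the tail bound gives $\mathbb E_Q\tau^q\le Ct^q$. By (4), $\mathbb E_Q\Psi(\tau)\le C\Psi(t)$. Average (5), taken at level $\tau(\theta)$, over $Q$ and apply Cauchy–Schwarz. This proves the statement for general posteriors.

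**Step 5: Gaussian posteriors.** After an affine change of variables, $P=\mathcal N(0,I)$ and $Q=\mathcal N(a,\operatorname{diag}(s_i))$. Let $\kappa=\mathrm{KL}(Q\|P)$ and $k_i=s_i-1-\log s_i$, so that $\sum_i(a_i^2+k_i)=2\kappa$. Under $Q$,

$$\iota=\kappa+\sum_ia_i\sqrt{s_i}\,\mathbf g_i+\tfrac12\sum_i(s_i-1)(\mathbf g_i^2-1).$$

The elementary inequalities $s_i\le2+2k_i$ and $(s_i-1)^2\le2\max\{1,s_i\}k_i$ give

$$\operatorname{Var}_Q\iota=\sum_ia_i^2s_i+\tfrac12\sum_i(s_i-1)^2\le2\kappa(2+4\kappa).$$

Thus $\|\iota\|_2\le1+3\kappa$. Hypercontractivity for Gaussian polynomials of degree two gives $\|\iota\|_q\le\max\{1,q-1\}\|\iota\|_2$. Step 4 and (4) now imply (1). ∎

### A.3 A family of diagonal Gaussian posteriors

From here on, constants follow the convention of Section 4.3, and $m$ is sufficiently large. Index the standard basis of $\mathbb R^d$ from $e_0$. Put $\Delta=8\sqrt{D\lambda\log m}$.

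For $1\le a\le m$ and vectors $v_1,v_2$ of norm at most $m$, define $Q(a,v_1,v_2)$ as follows.

- The first layer has variances $\lambda$ and mean rows $v_1,v_2,0,\dots,0$.
- All other layers have variances $m^{-4D}$.
- The intermediate layers have mean $a\operatorname{diag}(1,1,0,\dots,0)$, and the last has mean $(a,-a,0,\dots,0)$.

The mean network computes $a^{D-1}\Phi(x)$, where $\Phi(x)=\langle v_1,x\rangle_+-\langle v_2,x\rangle_+$.

**Lemma A.3.** *For $Q=Q(a,v_1,v_2)$:*

1. $\mathrm{KL}(Q\|P_\lambda)\le C(a^2+\|v_1\|^2+\|v_2\|^2+\log m)$.
2. *If $y\Phi(x)\ge\Delta\|x\|$, then $\mathbb E_Q\ell\le\exp(-a^{D-1}y\Phi(x)/2)+m^{-2}$.*
3. *If $y\Phi(x)=-\Delta$, then $\mathbb E_Q\ell\in[H/2,2H]$, where $H=a^{D-1}\Delta$.*

*Proof.* We have $\|\mu_0\|^2\le DnB^2$, and at most $Dn^2$ variances differ from $\lambda$. The Gaussian KL formula gives part 1.

Replace the upper layers by their means one at a time. This changes the expected loss by at most $Cm^{-2D}m^{D-1}$. The output becomes $a^{D-1}(\Phi(x)+\zeta)$, where

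$$|\zeta|\le\sqrt\lambda\|x\|(|\mathbf g_1|+|\mathbf g_2|).$$

Since $\phi$ is decreasing and 1-Lipschitz, the loss in part 2 is at most

$$\phi\big(a^{D-1}y\Phi(x)/2\big)+a^{D-1}\big(|\zeta|-\Delta\|x\|/2\big)_+ .$$

The second term has mean at most $Cm^{D-1}e^{-\Delta^2/(32\lambda)}=Cm^{-D-1}$. Together with $\phi(v)\le e^{-v}$, this proves part 2. In part 3, the expected loss differs from $H$ by at most $Ca^{D-1}=o(H)$. ∎

### A.4 Proof of Theorem 4.4

Let $y=1$, and let $x$ be uniform on $x_j=(e_0+e_j)/\sqrt2$ for $1\le j\le N$. We choose $N\le m$ below. Write $X_j$ for the number of occurrences of $x_j$ in the sample.

For a small constant $c_0\le1$, set $a=\sqrt{c_0\kappa}$ and $k=\lfloor c_0\kappa/\log m\rfloor$. For a set $I$ of $k$ indices, consider

$$Q_I=Q\Big(a,\ \sqrt2\Delta e_0,\ 2\sqrt2\Delta\sum_{j\in I}e_j\Big).$$

By Lemma A.3, its divergence is at most $\kappa$ when $c_0$ is small enough. Writing $\psi=\psi(\kappa)$, we have

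$$H=a^{D-1}\Delta\ge m^{\alpha/2},\qquad \psi\asymp\frac{Hk\log m}m .$$

The value $\Phi(x_j)$ is $-\Delta$ on $I$ and $\Delta$ elsewhere. By symmetry and Lemma A.3, the expected loss has a common value $\ell_1\in[H/2,2H]$ on $I$ and a common value $\ell_0\le2m^{-2}$ elsewhere. Therefore

$$\hat L(Q_I)\le\frac2{m^2}+\frac{2H}m\sum_{j\in I}X_j,\qquad L(Q_I)-\hat L(Q_I)=(\ell_1-\ell_0)\Big(\frac kN-\frac1m\sum_{j\in I}X_j\Big).\tag{9}$$

Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). Hence the number of indices with $X_j$ at most a given threshold has variance at most its mean. If that mean divided by $k$ tends to infinity, Chebyshev's inequality supplies $k$ such indices with probability tending to one.

**Case 1: $r\ge C_1\psi$.** Take $N=\lceil4Hk/r\rceil$ and $\omega=m/N$. Then $\omega\asymp(r/\psi)\log m$. Fix $C_1\ge1$ large enough that $\omega\ge\log m$.

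We use the reverse Chernoff bound of Klein & Young (2015). For a binomial variable $X$ with mean $\omega$ and success probability at most $1/2$, it states that

$$\Pr\{X\le(1-\varepsilon)\omega\}\ge e^{-9\varepsilon^2\omega}\qquad\text{if }0<\varepsilon\le\tfrac12\text{ and }\varepsilon^2\omega\ge3 .$$

Choose $\varepsilon^2=\alpha\log m/(36\omega)$. The expected number of indices with $X_j\le(1-\varepsilon)\omega$ is at least $Nm^{-\alpha/4}\ge4km^{\alpha/4}$. Let $I$ consist of $k$ of them. By (9),

$$\hat L(Q_I)\le2m^{-2}+r/2\le r,\qquad L(Q_I)-\hat L(Q_I)\ge\frac{H\varepsilon k}{4N}\asymp\sqrt{r\psi}.$$

This suffices because $\psi\le\sqrt{r\psi}$.

**Case 2: $r<C_1\psi$.** Take $N=\lceil4m/(\alpha\log m)\rceil$. Then $\Pr\{X_j=0\}\ge e^{-2m/N}\ge m^{-\alpha/2}$. Since $k\le m^{1-\alpha}/\log m$, the expected number of unseen indices is at least $km^{\alpha/2}$. Let $I$ consist of $k$ of them. By (9),

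$$\hat L(Q_I)\le2m^{-2}\le r,\qquad L(Q_I)-\hat L(Q_I)\ge\frac{Hk}{4N}\asymp\psi .$$

This suffices because $\sqrt{r\psi}\le\sqrt{C_1}\,\psi$. ∎

### A.5 Proof of Theorem 4.5

For (a), $F_\gamma\le C_0$ implies $\hat L\le C_0$ and $\mathrm{KL}\le C_0\gamma m$. Apply Corollary 4.2 with $\delta=1/m$, so that $t_0=O(\log m)$. The gap tends to zero because $\psi(C_0\gamma m+\log m)\to0$.

For (b), most inputs will be very short, which forces the network to amplify them. The same amplification then acts on rare inputs with random labels. Define

$$\beta=\gamma m,\quad u=\Gamma^{\frac1{(n+2)(D+2)}},\quad a=\sqrt{\beta/u},\quad\varepsilon=\frac u{a^D},\quad\rho=\frac\gamma{u\log m},\quad N=m^{D+2}.$$

We have $m^{2/(D+1)}\le\beta\le Cm$ and $u\le\beta^{1/8}$, while $u\to\infty$. It follows that $\varepsilon,\rho\to0$, that $\rho m\to\infty$, and that $a\ge\Delta$.

**The distribution.** Draw $y$ uniformly from $\{\pm1\}$. With probability $1-\rho$, set $x=y\varepsilon e_0$ and call the example a *signal example*. Otherwise, set $x=e_j$, where $j$ is uniform in $[N]$ and independent of $y$. Call this a *noise example*.

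With probability tending to one, the sample has at most $2\rho m\le m/2$ noise examples, and their inputs are distinct. We work on this event, which does not depend on $\lambda$.

**The objective can be made small.** Let $I_+$ and $I_-$ index the observed noise inputs with positive and negative labels. Take

$$v_1=ae_0+\Delta\sum_{j\in I_+}e_j,\qquad v_2=-ae_0+\Delta\sum_{j\in I_-}e_j .$$

On signal examples, $y\Phi(x)=a\|x\|$ and $a^{D-1}y\Phi(x)=u$. On observed noise examples, $y\Phi(x)=\Delta$. For $Q=Q(a,v_1,v_2)$, Lemma A.3 gives

$$\hat L(Q)\le e^{-u/2}+2m^{-2},\qquad\mathrm{KL}(Q\|P_\lambda)\le C(a^2+\rho m\log m+\log m)\le C\beta/u .$$

Thus $F_\gamma(Q,\lambda)\le C/u$, which proves the first assertion.

**A small objective forces amplification.** Now let $Q$ be any posterior with $F_\gamma(Q,\lambda)\le1/8$. Then $\hat L(Q)\le1/8$ and $\mathrm{KL}(Q\|P_\lambda)\le\beta$. Write $w_j=W_1e_j$ and $U=(w_0,W_2,\dots,W_D)$. We have $f_\theta(x)=f_U(W_1x)$, where $f_U:\mathbb R^n\to\mathbb R$ is positively homogeneous and has Lipschitz constant at most $\|U\|^{D-1}$.

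The vector $U$ has bounded dimension. The Donsker–Varadhan inequality, applied to $\|U-\mathbb E_{P_\lambda}U\|^2/(4\lambda)$, gives $\mathbb E_Q\|U\|^2\le C\beta$. Hence $\|U\|^2\le4C\beta$ with $Q$-probability at least $3/4$.

If $\max_{y=\pm1}yf_U(y\varepsilon w_0)<1/3$, then every signal example has loss at least $\phi(1/3)>1/2$. In that case $\hat L(\theta)\ge1/4$, so this event has $Q$-probability at most $1/2$. Consequently,

$$E=\Big\{\|U\|^2\le4C\beta,\ \ \max_{y=\pm1}yf_U(y\varepsilon w_0)\ge\tfrac13\Big\}$$

satisfies $Q(E)\ge1/4$. The event $E$ depends only on $U$.

Put $\nu=u^{-(D+2)/2}$. On $E$, homogeneity gives a unit vector $v$ with

$$|f_U(v)|\ge\frac1{3\varepsilon\|w_0\|}\ge2c_1\nu\beta^{(D-1)/2}$$

for a constant $c_1>0$. The Lipschitz constant of $f_U$ is $O(\beta^{(D-1)/2})$. Therefore $|f_U|\ge c_1\nu\beta^{(D-1)/2}$ throughout a ball of radius $c_2\nu$ around $v$.

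**The amplification reaches many noise inputs.** Call $j\in[N]$ *large* if $|f_U(w_j)|\ge c_1\nu\beta^{(D-1)/2}$. Under the prior, conditionally on $U$, these $w_j$ are independent Gaussians with covariance $\lambda I_n$ and means of norm at most $B$. On $E$, each index is therefore large with conditional probability at least $\pi=c_3\nu^n$.

Let $E'$ be the event that $E$ occurs but fewer than $\pi N/2$ indices are large. The Chernoff bound gives $P_\lambda(E')\le e^{-\pi N/8}$. Since $\nu^n\ge\Gamma^{-1/2}$ and $\Gamma\le Cm^{(D-1)/2}$, we have $\pi N\ge m^2$. Data processing for the KL divergence now gives

$$Q(E')\le\frac{\mathrm{KL}(Q\|P_\lambda)+\log2}{\log(1/P_\lambda(E'))}\le\frac Cm .$$

With $Q$-probability at least $1/8$, at least $\pi N/2$ indices are thus large. At each large index, one of the two labels incurs loss at least $|f_U(w_j)|$. Hence

$$L(Q)\ge c\rho\,\nu^{n+1}\beta^{(D-1)/2}=c\,\Gamma u^{-1-(n+1)(D+2)/2}\ge c\sqrt\Gamma .\qquad∎$$

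### A.6 Proof of Corollary 4.6

Use the distribution of Appendix A.5 with $D=2$ and $\gamma=\gamma_2$. Then $\Gamma\asymp\sqrt m/\log m$.

Since $|\ell(\theta;z)-\log2|\le\|W_2\|\,\|W_1x\|$, we have

$$L(\theta)\le\log2+\|W_2\|\Big(\varepsilon\|w_0\|+\frac\rho N\sum_{j=1}^N\|w_j\|\Big).$$

The loss is at least $\log2-\varepsilon\|W_2\|\|w_0\|$ on signal examples and is nonnegative on noise examples. For $0<\gamma\le\gamma_2$, it follows that

$$M_\theta(\gamma)\le(1+2^{\gamma_2}\rho)\exp\Big(\gamma_2\|W_2\|\Big(2\varepsilon\|w_0\|+\frac\rho N\sum_{j=1}^N\|w_j\|\Big)\Big).$$

Let $Y,Y'$ be independent copies of $B+\sqrt{\lambda_+}\|\mathbf g\|$, with $\mathbf g\in\mathbb R^n$. Applying Jensen's inequality to the weighted average over the columns gives

$$1\le\mathbb E_{P_\lambda}M_\theta(\gamma)\le(1+2^{\gamma_2}\rho)\,\mathbb E\,e^{\gamma_2(2\varepsilon+\rho)YY'}.$$

The product $YY'$ has a finite exponential moment near zero, so the right side tends to one by dominated convergence. Thus $K_{\min}(\lambda)\to0$ uniformly in $\lambda$.

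It follows that $L_{PAC}(Q,\gamma_2,\lambda)=F_{\gamma_2}(Q,\lambda)+o(1)$, uniformly in $Q$ and $\lambda$. The first assertion of Theorem 4.5(b) shows that the infimum of $L_{PAC}$ is $o(1)$.

Finally, $L_{PAC}(Q,\gamma,\lambda)\ge F_{\gamma_2}(Q,\lambda)$ for every $\gamma\in[\gamma_1,\gamma_2]$. Whenever $L_{PAC}\le1/8$, the second assertion of Theorem 4.5(b) gives

$$L(Q)\ge c\sqrt\Gamma\asymp m^{1/4}/\sqrt{\log m}.\qquad∎$$
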